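# Sequential Prediction of Individual Sequences When the Prediction Vector Is Bounded in Norm

Claude

*Autonomous unpublished manuscript*

***Abstract*— In on-line prediction of binary sequences with $N$ experts, a mixable loss function $L$ has minimax regret $c_L\ln N$. Haussler, Kivinen, and Warmuth suggested bounding some norm of the vector of the experts' predictions. We determine how much this can help, for a class of bounded mixable losses that behave like powers near the prediction 0. The class contains the square and Hellinger losses. For every symmetric norm whose unit ball contains the coordinate vectors, the minimax regret over sequences of unlimited length is within constant factors of $\sum_{k\le N}1/(k\ln(2+\phi(k)))$. Here $\phi(k)$ is the norm of a vector of $k$ ones, and the factors depend only on the loss. When $\phi$ is unbounded and slowly varying, we also find the leading constant. For $p$-norms we find the regret up to an additive constant. For the square loss, prediction vectors with $\|\boldsymbol x\|_p^p\le s$, where $1\le s\le N$ is an integer, and $\ell\ge(\ln s)^4$ trials, it is $\frac12\ln s+\kappa\ln\ln(3\min\{N/s,\ell\})+O_p(1)$, with $\kappa=1/\ln2$ for $p\le2$ and $\kappa=1/\ln(p/(p-1))$ for $p\ge2$.**

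***Index Terms*— Expert advice, minimax regret, mixable losses, on-line learning, symmetric norms.**

## I. Introduction

Suppose that you must forecast binary outcomes $y_1,\dots,y_\ell$ one at a time. Before outcome $y_t$ you see a *prediction vector* $\boldsymbol x_t\in[0,1]^N$, which lists the forecasts of $N$ experts. You announce $\hat y_t\in[0,1]$ and are charged $L(y_t,\hat y_t)$. Your *regret* is your total loss minus that of the best expert.

For the loss functions now called mixable, Vovk's algorithm [12] keeps the regret at or below $c_L\ln N$. Haussler, Kivinen, and Warmuth [5] gave a formula for $c_L$ and proved that it is asymptotically optimal. By a theorem of Watkins (see [13, Appendix A]), the bound is optimal for each fixed $N$ when $\ell$ is unlimited. Any improvement for long sequences must therefore come from a restriction on the game. One such restriction was proposed in [5, Sec. V]. Confining the predictions to $[0,1]$ bounds the infinity norm of $\boldsymbol x_t$, and one could bound another norm as well. This is natural when the outcome 1 is a rare event and few experts raise an alarm at any one trial.

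The closest results we know of concern linear losses. Kwon and Perchet [7] showed that for gain vectors with at most $s$ nonzero components the regret has order $\sqrt{\ell\log s}$, so the dependence on $N$ disappears. Barman, Gopalan, and Saha [2] treated loss vectors from sums of atomic norm balls. For the square loss and a fixed $p$-norm ball, covering arguments such as those of [9] give bounds logarithmic in $\ell$. All these bounds grow with $\ell$. For unlimited $\ell$ and $\|\boldsymbol x_t\|_p^p\le s$, the results cited so far leave the minimax regret anywhere between $c_L\ln s$ and $c_L\ln N$.

We close this gap for the bounded mixable losses specified in Definition 2.1. For every symmetric norm that lets a single expert predict 1, we determine the order of the regret. It can be $\ln N$, $\ln N/\ln\ln N$, or any fractional power of $\ln N$, but it is never of smaller order than $\ln\ln N$. For $p$-norms we determine the regret up to an additive constant, uniformly in $N$ and $s$. Vovk's algorithm with its usual parameters does not attain these improvements.

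Our lower bounds use random outcomes, as do those of [3] and [5], but in a succession of passes. In a pass, each surviving expert raises one alarm while the others predict a small background value. The experts whose alarms were correct survive. The norm limits the background value, and this governs how many experts can be kept for the next pass. With background 0 and the square loss, about the square root of the experts survive. Similar recursions give doubly logarithmic bounds in parallel maximum finding [11] and in pricing [6].

For the upper bounds we use the generalized aggregating algorithm of Reid *et al.* [10], in which the Shannon entropy is replaced by another function. With unrestricted predictions, no replacement improves the worst case regret [8]. We construct one that does so under a norm bound.

Section II fixes the notation and the class of loss functions. The results are stated in Section III-A and proved in Sections III-B and III-C. Section IV extends them to continuous-valued outcomes for the square loss.

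## II. On-Line Prediction with Restricted Prediction Vectors

Let $X\subseteq[0,1]^N$ be a set that contains $\boldsymbol 0$ and is known to the learner. We define

$$V_L(X,\ell)=\inf_A\ \sup\Big(\sum_{t=1}^\ell L(y_t,\hat y_t)-\min_i\sum_{t=1}^\ell L(y_t,x_{t,i})\Big),$$

where $A$ ranges over on-line algorithms and the supremum is over sequences with $\boldsymbol x_t\in X$ and $y_t\in\{0,1\}$. Appending a trial $(\boldsymbol 0,0)$ cannot reduce the regret, so $V_L(X,\ell)$ is nonnegative and nondecreasing in $\ell$. We write $V_L(X)=\sup_\ell V_L(X,\ell)$, and $V_L(N,\ell)$ for the value when $X=[0,1]^N$.

Let $L_y(z)=L(y,z)$. Following [5], put

$$S=L_0'L_1''-L_1'L_0'',\qquad R=\frac{L_0'L_1'(L_1'-L_0')}{S},\qquad c_L=\sup_{0<z<1}R(z).$$

Also put $B=L_0'/(L_0'-L_1')$.

*Definition 2.1:* The loss function $L$ is *regular with exponents* $a>b>0$ if the following hold.

1) $L_0$ and $L_1$ are finite and continuous on $[0,1]$, with $L_0(0)=L_1(1)=0$. On $(0,1)$ they are three times differentiable, $L_0'>0>L_1'$, $S>0$, and $R$ attains its supremum.
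2) As $z\to0$, we have $L_0'(z)=\Theta(z^{a-1})$, $-L_1'(z)=\Theta(z^{b-1})$, and $R(z)=O(z^b)$.
3) As $z\to1$, we have $L_1(z)=O(1-z)$ and $B(z)\to1$.

*Example 2.2:* The square loss $(y-z)^2$ is regular with $a=2$, $b=1$, and $c_L=1/2$. The Hellinger loss, with $L_0(z)=1-\sqrt{1-z}$ and $L_1(z)=1-\sqrt z$, is regular with $a=1$, $b=1/2$, and $c_L=2^{-1/2}$. For $r>1$, the loss $|y-z|^r$ is regular with $a=r$ and $b=1$. In each case $L_1(0)=1$. □

From now on $L$ is regular. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L$, and on $p$ when a $p$-norm is considered. The symbol $\asymp$ denotes equality up to such factors. We write $D=L_0(1)+L_1(0)$ and $u_+=\max\{u,0\}$.

Since $B'=S/(L_0'-L_1')^2>0$, the function $B$ extends to an increasing bijection of $[0,1]$. On all of $[0,1]$,

$$L_0(z)\asymp z^a,\qquad L_1(0)-L_1(z)\asymp z^b,\qquad B(z)\asymp z^{a-b}.\tag{2.1}$$

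Let $\bar L(r,x)=(1-r)L_0(x)+rL_1(x)$ be the expected loss of the prediction $x$ when the outcome 1 has probability, or *bias*, $r$. Let $d(r\|q)$ be the binary relative entropy. Direct differentiation gives

$$\frac{\partial}{\partial x}\bar L(r,x)=R(x)\,\frac{\partial}{\partial x}d(r\|B(x)).\tag{2.2}$$

This is a form of the comparison with the logarithmic loss made in [4]. In particular, $\bar L(r,\cdot)$ decreases up to the Bayes-optimal prediction $B^{-1}(r)$ and increases after it.

For a bias $q\in(0,1)$ we use the abbreviations

$$z=B^{-1}(q),\quad\lambda=\ln\frac1q,\quad\sigma=(1+\lambda)^{-2/b},\quad\rho(r,x)=\bar L(r,z)-\bar L(r,x).\tag{2.3}$$

By (2.1), $\ln(1/z)=\lambda/(a-b)+O(1)$, and hence $z^b\le C(1+\lambda)^{-2}$. The following estimates are proved in the Appendix.

*Lemma 2.3:* For all $q\in(0,1)$ and $r,x\in[0,1]$, the following hold.

1) $\rho(r,x)\le c_Ld(r\|q)$. If $x\le\sigma$ or $r\le B(\sigma)$, then also $\rho(r,x)\le C(1+\lambda)^{-2}d(r\|q)$.
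2) If $\lambda$ is large enough and $r>B(\sigma)$, then $r\ge\lambda^{-C}$ and $\rho(r,x)\le r(L_1(0)+1/\lambda)$.
3) $\rho(r,x)\le\chi(\lambda)d(r\|q)$, for a function $\chi$ with $\chi(\lambda)\le C/(1+\lambda)$ and $\lim_{\lambda\to\infty}\lambda\chi(\lambda)=L_1(0)$.
4) There are constants $\delta,\varepsilon\in(0,1/4)$, and for each $q$ a decreasing affine function $\Psi$, such that $\rho(r,x)\le\Psi(r)$ whenever $x\le\delta z$, and
$$\Psi(0)\le Cz^a,\qquad\Psi((1-4\varepsilon)q)\le-cz^a.$$

## III. Binary Outcomes

### A. Main Results

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone in the absolute values of the coordinates. Let $\phi(k)$ be the norm of a vector with $k$ ones and otherwise zeros. Then $\phi(k)$ is nondecreasing and $\phi(k)/k$ is nonincreasing. We absorb the radius into the norm and set

$$X_N=\{\boldsymbol x\in[0,1]^N:\|\boldsymbol x\|\le1\},\qquad\Sigma_N=\sum_{k=1}^N\frac1{k\ln(2+\phi(k))}.$$

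*Theorem 3.1:* Let $L$ be regular with exponents $a$ and $b$.

1) There are constants $c,C>0$, depending only on $L$, such that for every $N\ge2$ and every symmetric norm on $\boldsymbol R^N$ with $\phi(1)\le1$,
$$c\,\Sigma_N\le V_L(X_N)\le C\,\Sigma_N.$$
2) Fix a symmetric norm on the finitely supported sequences with $\phi(1)\le1$, $\phi(k)\to\infty$, and $\phi(2k)/\phi(k)\to1$. Then, as $N\to\infty$,
$$V_L(X_N)=\Big(\frac{L_1(0)}{a-b}+o(1)\Big)\Sigma_N.$$

Since $\phi(k)\le k$, Part 1) gives $V_L(X_N)=\Omega(\ln\ln N)$ for all these norms.

*Example 3.2:* Let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the absolute values of the coordinates. For the Lorentz norm $\sum_kx_{(k)}/k$ we have $\phi(k)\sim\ln k$. The regret is then $(1+o(1))\ln N/\ln\ln N$ for the square loss, and twice this for the Hellinger loss.

For $0<\beta<1$, the function $\phi(k)=\exp((1+\ln k)^\beta-1)$ arises from the norm $\sup_k(\phi(k)/k)\sum_{i\le k}x_{(i)}$. Here the square loss has regret $(1+o(1))(\ln N)^{1-\beta}/(1-\beta)$. □

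For $p$-norms we can be more precise, and can follow the dependence on the radius and on $\ell$. Let

$$X_{N,p,s}=\Big\{\boldsymbol x\in[0,1]^N:\sum_ix_i^p\le s\Big\}.$$

*Theorem 3.3:* Let $L$ be regular with exponents $a$ and $b$, let $0<p<\infty$, and put

$$\bar p=\max\{p,a\},\qquad\gamma=\frac{a-b}{\bar p},\qquad\kappa=\frac{L_1(0)}{-\ln(1-\gamma)}.$$

There is a constant $C$, depending only on $L$ and $p$, such that for all positive integers $s\le N$ and $\ell\ge(\ln s)^4$,

$$\Big|V_L(X_{N,p,s},\ell)-c_L\ln s-\kappa\ln\ln\big(3\min\{N/s,\ell\}\big)\Big|\le C.$$

For $s=N$ the constraint is vacuous, and we recover $c_L\ln N$ up to the additive constant. For the square loss, $\kappa=1/\ln2$ for all $p\le2$. Thus replacing the Euclidean norm by the 1-norm, with the same $s$, saves only a constant. For $p>2$ the coefficient is $1/\ln(p/(p-1))$, which increases with $p$.

*Example 3.4:* Run Vovk's algorithm in the form of [5, Algorithm 3.7], with $c=1/\eta=c_L$ and equal initial weights, on the sequence with $\boldsymbol x_t=(1,0,\dots,0)$ and $y_t=1$. This sequence is allowed in both theorems. The normalized weight of the first expert is at most $\nu_t=e^{(t-1)L_1(0)/c_L}/N$. While $\nu_t\le1/2$, the algorithm must satisfy $L_0(\hat y_t)\le-c_L\ln(1-\nu_t)\le2c_L\nu_t$. By (2.1), it then loses at least $L_1(0)-C\nu_t^{b/a}$. Summing over these trials gives regret at least $c_L\ln N-C$. □

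### B. The Algorithm and the Upper Bounds

Let $H\ge0$ be a continuous function on the probability vectors $\boldsymbol v\in\boldsymbol R^N$, and define

$$U(\boldsymbol\Lambda)=\min_{\boldsymbol v}\big(\boldsymbol v\cdot\boldsymbol\Lambda-H(\boldsymbol v)\big).$$

We write $L(y,\boldsymbol x)$ for the vector of the experts' losses. The following is a version of the algorithm of [10]. It becomes Vovk's algorithm when $H$ is $c_L$ times the Shannon entropy.

*Algorithm 3.5:*

**Initialization:** Set $\boldsymbol\Lambda=\boldsymbol 0$.

**Prediction:** Compute $\Delta(y)=U(\boldsymbol\Lambda+L(y,\boldsymbol x_t))-U(\boldsymbol\Lambda)$. Choose any $\hat y_t$ with $L(y,\hat y_t)\le\Delta(y)$ for both $y=0$ and $y=1$.

**Update:** Add $L(y_t,\boldsymbol x_t)$ to $\boldsymbol\Lambda$.

We show that a prediction exists by a dual argument, in the spirit of [1]. Take $\boldsymbol x\in X$, a bias $q\in(0,1)$, and probability vectors $\boldsymbol v^0,\boldsymbol v^1$. Put

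$$\boldsymbol v=q\boldsymbol v^1+(1-q)\boldsymbol v^0,\qquad q_i=qv_i^1/v_i,\qquad\rho_i=\rho(q_i,x_i).$$

Indices with $v_i=0$ are omitted throughout. One may view $\boldsymbol v$ as a prior on the experts, $q_i$ as the bias given expert $i$, and $\boldsymbol v^y$ as the posterior.

*Lemma 3.6:* Suppose that for all such $\boldsymbol x,q,\boldsymbol v^0,\boldsymbol v^1$,

$$\sum_iv_i\rho_i\le H(\boldsymbol v)-qH(\boldsymbol v^1)-(1-q)H(\boldsymbol v^0).\tag{3.1}$$

Then Algorithm 3.5 always finds a prediction, and its regret is at most $\max H$.

*Proof:* Let $\boldsymbol v^y$ attain the minimum in $U(\boldsymbol\Lambda+L(y,\boldsymbol x))$. For any $z\in(0,1)$ take $q=B(z)$. Using $U(\boldsymbol\Lambda)\le\boldsymbol v\cdot\boldsymbol\Lambda-H(\boldsymbol v)$ and then (3.1), we obtain

$$q\Delta(1)+(1-q)\Delta(0)\ge\sum_iv_i\big(\bar L(q_i,x_i)+\rho_i\big)=\bar L(q,z).$$

Hence $L_0(z)\le\Delta(0)$ or $L_1(z)\le\Delta(1)$. As $\Delta(y)\ge0$, the first inequality also holds at $z=0$ and the second at $z=1$. The two inequalities thus define nonempty closed sets that cover $[0,1]$, and these sets must intersect.

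By telescoping, the total loss is at most $U(\boldsymbol\Lambda)-U(\boldsymbol 0)\le\min_i\Lambda_i+\max H$, where $\boldsymbol\Lambda$ has its final value. □

We now construct $H$. Fix $s\ge1$. For $u\ge-\ln s$, let

$$\tau(u)=e^{-u}/s,\qquad M_{\boldsymbol v}(u)=\sum_i\min\{v_i,\tau(u)\}.$$

Let $\theta\ge0$ and $w>0$ be bounded measurable functions. We require that $w$ be nonincreasing on $[0,\infty)$ and that $\ln w$ be Lipschitz with constant $1/4$. Define

$$H(\boldsymbol v)=\int_{-\ln s}^\infty\Big(\theta(u)M_{\boldsymbol v}(u)+4w(u)\sqrt{M_{\boldsymbol v}(u)}\Big)\,du.\tag{3.2}$$

This is finite and continuous, because

$$M_{\boldsymbol v}(u)\le\min\{1,(N/s)e^{-u}\}.\tag{3.3}$$

If $\theta=1$, the first term of (3.2) gives one plus the Shannon entropy. In general, $\theta$ acts as an inverse learning rate that depends on the size of an expert's weight. The square root makes $H$ respond when many tiny weights move together.

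Call $u_i=\ln(1/(sv_i))$ the *depth* of expert $i$, so that $\tau(u_i)=v_i$. Put $\omega=w/\sqrt{M_{\boldsymbol v}}$ and

$$j_i=\min\{v_i,\tau\}-q\min\{v_i^1,\tau\}-(1-q)\min\{v_i^0,\tau\}\ge0.$$

These are functions of $u$. The identity

$$2\sqrt M-2\sqrt{M'}=\frac{M-M'+(\sqrt M-\sqrt{M'})^2}{\sqrt M}$$

shows that the right-hand side of (3.1) is at least $\sum_iJ_i+Q$, where

$$J_i=\int(\theta+\omega)j_i\,du,\qquad Q=\int\omega\Big(\sum_ij_i+q\big(\sqrt{M_{\boldsymbol v}}-\sqrt{M_{\boldsymbol v^1}}\big)^2\Big)du.$$

We call expert $i$ *covered* if $v_i\rho_i\le J_i$.

*Lemma 3.7:* Suppose that $\rho_i\le\xi\,d(q_i\|q)$ with $\xi\ge0$. Let $u'\ge u_i$ and $T>0$. If $\theta+\omega$ is at least $\xi$ on $[-\ln s,u']$ and at least $\xi/(1-e^{-T})$ on $[u',u'+T]$, then expert $i$ is covered.

*Proof:* For $v\in[0,1]$ we have $\int\min\{v,\tau\}\,du=v(1-\ln v)$. It follows that $\int j_i\,du=v_id(q_i\|q)$. For $u\ge u_i$, the ratio

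$$j_i/\tau=1-q\min\{v_i^1/\tau,1\}-(1-q)\min\{v_i^0/\tau,1\}$$

is nonincreasing in $u$, so $j_i(u+T)\le e^{-T}j_i(u)$. Therefore $\int_{u'}^\infty j_i\le(1-e^{-T})^{-1}\int_{u'}^{u'+T}j_i$, and $J_i\ge\xi\int j_i\ge v_i\rho_i$. □

We shall not try to cover experts of very small weight. Let $K\ge s$ be a real number, which in the analysis may depend on $q$ and $\boldsymbol x$, and put $u_K=\ln(K/s)$. The ratio $M_{\boldsymbol v}/\tau$ is continuous and nondecreasing, and runs from 1 to the size of the support of $\boldsymbol v$. If this size exceeds $K$, choose $u_*$ where the ratio equals $K$, and put $\tau_*=\tau(u_*)$. Otherwise put $u_*=\infty$ and $\tau_*=0$. In either case $u_*\ge u_K$. Expert $i$ is *heavy* if $v_i\ge\tau_*$, and *light* otherwise.

Let $T\ge0$ and $0\le u\le u_*+T$. Then $M_{\boldsymbol v}(u)\le\min\{1,e^{T+u_K-u}\}$ and $w(u)\ge w(u_K)e^{-(u-u_K)_+/4}$. Hence

$$\omega(u)\ge e^{-T/2}\,w(u_K)\,e^{(u-u_K)_+/4}.\tag{3.4}$$

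With $\delta$ and $\varepsilon$ from Lemma 2.3, let $P=\{i:x_i>\delta z\}$. The next lemma is the main step. It shows that the experts outside $P$, whose predictions are too low, pay for the light experts in $P$.

*Lemma 3.8:* There are constants $c_0,C_0>0$, depending only on $L$, such that (3.1) holds whenever some $K\ge s$ satisfies the following.

a) $|P|\le\varepsilon K$ and $w(u_K)\ge C_0z^b$.

b) Every heavy expert is covered.

c) The uncovered experts in $P$ have total weight at most $c_0z^aK\tau_*$.

*Proof:* If $\tau_*=0$, every expert is covered and we are done. Otherwise let $m_i=\min\{v_i,\tau_*\}$ and $M_*=\sum_im_i=K\tau_*$. We shall prove that

$$\sum_{i\notin P}m_i\rho_i\le Q-c_1z^aM_*\tag{3.5}$$

for a constant $c_1>0$. This suffices, with $c_0=c_1/D$. Indeed, the rest of $\sum_iv_i\rho_i$ consists of the terms $(v_i-m_i)\rho_i$ for heavy $i\notin P$ and the terms $v_i\rho_i$ for $i\in P$. Each term with $i$ covered is at most $J_i$. Since $\rho_i\le D$, the other terms total at most $c_1z^aM_*$.

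Let $\mu=\sum_{i\notin P}m_i$ and $\bar q=\sum_{i\notin P}m_iq_i/\mu$. By a), $(1-\varepsilon)M_*\le\mu\le M_*$. By Part 4) of Lemma 2.3, the left-hand side of (3.5) is at most $\mu\Psi(\bar q)$. If $\bar q\ge(1-4\varepsilon)q$, this is at most $-c_1z^aM_*$ for a suitable $c_1$, which we now fix.

Assume then that $\bar q<(1-4\varepsilon)q$. The left-hand side of (3.5) is at most $Cz^aM_*$, and $qz^b\asymp z^a$. Since $C_0$ may be taken large, it is enough to show

$$Q\ge c\,w(u_K)\,qM_*.\tag{3.6}$$

Put $\beta_i=(1-q_i/q)_+$. The quantity $\min\{v_i^1,\tau_*\}$ is at most $m_iq_i/q$ for a light expert, and at most $m_iq_i/q+\tau_*\beta_i$ for a heavy one. Using these bounds outside $P$, and the bound $\tau_*$ on $P$, gives

$$M_{\boldsymbol v^1}(u_*)\le(1-3\varepsilon)M_*+\tau_*\sum_{i\text{ heavy}}\beta_i.$$

First suppose that $\sum_{i\text{ heavy}}\beta_i\le\varepsilon K$. On $[u_*,u_*+\varepsilon]$ we then have $M_{\boldsymbol v^1}\le(1-2\varepsilon)M_*$ and $M_{\boldsymbol v}\ge e^{-\varepsilon}M_*\ge(1-\varepsilon)M_*$. The squared difference in $Q$ is at least $\varepsilon^2M_*/4$ on this interval. Together with (3.4) for $T=1$, this proves (3.6).

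Now suppose that $\sum_{i\text{ heavy}}\beta_i>\varepsilon K$. There are at most $K$ heavy experts, so $\sum_{i\text{ heavy}}\beta_i^2\ge\varepsilon^2K$. Consider a heavy $i$ with $\beta_i>0$. For $u\in[u_i,u_i+\beta_i/2]$ we have $v_i^1\le\tau\le v_i\le v_i^0$, and thus

$$j_i=q(\tau-v_i^1)\ge qv_i\beta_i/2.$$

On this interval $v_i\omega(u)\ge e^{-1/2}\tau_*w(u_K)$. For $u\ge0$ this follows from (3.4). For $u<0$ it follows from $\omega(u)\ge w(0)e^{u/4}\ge w(u_K)e^{u_i}$ and $v_ie^{u_i}=1/s\ge\tau_*$. Hence $\int\omega j_i\ge c\,w(u_K)q\tau_*\beta_i^2$. Summing over the heavy experts proves (3.6). □

For Theorem 3.1, extend $\phi$ to $[1,\infty)$ by linear interpolation. In Part 1), let it be constant beyond $N$. The ratio $\phi(t)/t$ remains nonincreasing. Define

$$f(u)=4+\ln(1+\phi(e^u)),\qquad I_N=\int_0^{\ln N}\frac{du}{f(u)}.$$

Then $f$ is nondecreasing and 1-Lipschitz, and $4\le f(u)\le5+u$. Comparing the integral with the sum gives $I_N\asymp\Sigma_N$, with absolute constants.

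Under the assumptions of Part 2), we have $I_N\sim\Sigma_N\to\infty$ and $f(u+\ln2)-f(u)\to0$. The latter implies

$$\sup_{u\ge0}\big(f(u+h)-f(u)\big)=o(h)\qquad\text{as }h\to\infty.\tag{3.7}$$

*Proof of the upper bounds in Theorem 3.1:* Take $s=1$ and

$$K=\max\{1/\varepsilon,1/c_0\}\,z^{-a}\max\{1,|P|\}.$$

Then $|P|\le\varepsilon K$, and the light experts in $P$ have total weight at most $|P|\tau_*\le c_0z^aK\tau_*$. So it remains to ensure that $w(u_K)\ge C_0z^b$ and to cover the heavy experts. The norm bound and $\phi(1)\le1$ give

$$\phi(\max\{1,|P|\})\le1/(\delta z).\tag{3.8}$$

Since $f$ is 1-Lipschitz, it follows that $f(u_K)\le C(1+\lambda)$.

For Part 1), let $\theta=0$ and $w=C_1/f$. Then $w(u_K)\ge cC_1/(1+\lambda)$. For a large constant $C_1$, this is at least $C_0z^b$, and (3.4) gives $\omega\ge2\chi(\lambda)$ on $[0,u_*+1]$. Lemma 3.7, with $u'=u_i$ and $T=1$, covers every heavy expert. By Lemmas 3.6 and 3.8 and by (3.3), the regret is at most $4C_1(I_N+2/f(\ln N))\le C\Sigma_N$.

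For Part 2), fix $\eta>0$ and let

$$\theta(u)=\frac{(1+\eta)L_1(0)}{(a-b)f(u)},\qquad w(u)=\frac\eta{f(u)}+C_1e^{-u/4}.$$

Here $C_1$ may depend on $\eta$ and the norm. By (3.7) and (3.8), $f(u_K)\le(1+o(1))\lambda/(a-b)$ as $\lambda\to\infty$, uniformly in $N$ and $P$. Choose $T$ with $(1+\eta)(1-e^{-T})>1$, and then $T'\ge0$ with

$$\eta e^{T'/4-T/2}\ge(1+\eta)L_1(0)/(a-b).$$

On $[0,u_*+T]$ we have

$$\theta+\omega\ge(1+\eta-o(1))L_1(0)/\lambda.$$

For $u\le u_K+T'$ this is supplied by $\theta$, and for larger $u$ by (3.4). Hence there is a $\lambda_0$, independent of $C_1$, such that for $\lambda>\lambda_0$ Lemma 3.7 covers every heavy expert and $w(u_K)\ge C_0z^b$.

For $\lambda\le\lambda_0$, (3.8) and $\phi\to\infty$ show that $u_K$ is bounded. A large $C_1$ then gives both properties, as in Part 1). By (3.3), the regret is at most

$$\Big(\frac{(1+\eta)L_1(0)}{a-b}+4\eta\Big)\Big(I_N+\frac12\Big)+16C_1.$$

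Since $\eta$ is arbitrary, the claim follows. □

*Proof of the upper bound in Theorem 3.3:* In (3.2), use the given $s$ and

$$\theta(u)=\begin{cases}c_L,&u<0,\\ \kappa/(6+u),&u\ge0,\end{cases}\qquad w(u)=C_1(6+|u|)^{-3/2},$$

where $C_1\ge1$ will be chosen last. Since $w$ is integrable on $\boldsymbol R$, (3.3) gives

$$\max H\le c_L\ln s+\kappa\ln\ln(3N/s)+CC_1.\tag{3.9}$$

To verify (3.1), take

$$K=\max\{\delta^{-p}/\varepsilon,1/c_0\}\,s\,z^{-\bar p}\sigma^{-p}.$$

Then $u_K=\lambda/\gamma+O(\ln(2+\lambda))$, so $w(u_K)\ge cC_1(1+\lambda)^{-3/2}$. Also $|P|\le s(\delta z)^{-p}\le\varepsilon K$. Thus condition a) of Lemma 3.8 holds for large $C_1$.

The experts with $v_i<\tau_*(x_i/\sigma)^p$ have total weight at most $\tau_*s\sigma^{-p}\le c_0z^aK\tau_*$. It therefore suffices to cover the heavy experts and those light experts in $P$ for which $v_i\ge\tau_*(x_i/\sigma)^p$. The latter satisfy $x_i<\sigma$ and

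$$u_i\le u_*+p\ln(1/(\delta z))\le u_*+u_K.$$

By (3.4), $\omega\ge w(u_K)$ on $[0,u_*]$. If $u_*$ is finite, then on $[u_*,u_*+u_K+1]$ the function $M_{\boldsymbol v}$ does not increase and $6+u$ at most doubles. Hence $\omega\ge w(u_K)/3$ on all of $[0,u_*+u_K+1]$. Lemma 3.7, with $u'=\max\{u_i,0\}$ and $T=1$, now covers each of the experts in question for which

$$\rho_i\le\min\{c_L,\,w(u_K)/6\}\,d(q_i\|q).$$

By Part 1) of Lemma 2.3, for large $C_1$ this holds whenever $x_i\le\sigma$ or $q_i\le B(\sigma)$. For any given $\lambda_0$, a large $C_1$ also makes it hold for all experts when $\lambda\le\lambda_0$.

We are left with a heavy expert that has $q_i>B(\sigma)$, and we may assume that $\lambda$ is large. The following estimates use only $C_1\ge1$, so the resulting $\lambda_0$ does not depend on $C_1$.

By Part 2) of Lemma 2.3, there is a constant $C_2$ such that $h=\lambda-C_2\ln\lambda$ satisfies $1\le h\le\ln(q_i/(q\lambda))$. On $[u_i-h,u_i]$ we have $v_i^0\le v_i\le\tau\le v_i^1/\lambda$. In particular, this interval lies in the range of integration, and on it

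$$j_i=v_iq_i-q\tau\ge v_iq_i(1-1/\lambda).$$

Since $\rho_i\le q_i(L_1(0)+1/\lambda)$, it suffices to prove

$$\int_{u_i-h}^{u_i}(\theta+\omega)\,du\ge\frac{L_1(0)+1/\lambda}{1-1/\lambda}=L_1(0)+O(1/\lambda).\tag{3.10}$$

Let $\bar u=u_K+7\ln\lambda+1$. If $u_i\ge\bar u$, then (3.4) gives $\omega\ge w(u_K)\lambda^{7/4}\ge c\lambda^{1/4}$ on $[u_i-1,u_i]$, and (3.10) follows.

If $u_i<\bar u$, the integrand is at least the nonincreasing function

$$\psi(u)=\min\Big\{c_L,\ \frac\kappa{6+u_+}+(6+\bar u)^{-3/2}\Big\}.$$

The integral is therefore at least $\int_{\bar u-h}^{\bar u}\psi$. As $\gamma<1$, the endpoint $\bar u-h=(1/\gamma-1)\lambda+O(\ln\lambda)$ tends to infinity, so the second term attains the minimum on this interval. Thus

$$\int_{\bar u-h}^{\bar u}\psi=\kappa\ln\frac{6+\bar u}{6+\bar u-h}+\frac h{(6+\bar u)^{3/2}}\ge L_1(0)-\frac{C\ln\lambda}\lambda+\frac c{\sqrt\lambda}.$$

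This proves (3.10), and so (3.9) bounds the regret.

It remains to replace $N/s$ by $\ell$. Round every expert prediction below $\ell^{-1/b}$ down to 0. By (2.1), this changes the total loss of each expert by at most $C$. At most $s\ell^{1+p/b}$ experts now ever make a nonzero prediction. Run the algorithm with $\lceil s\ell^{1+p/b}\rceil+1$ slots, where unused slots predict 0 and an expert is assigned a fresh slot at its first nonzero prediction. Every rounded expert agrees with some slot on the whole sequence. By (3.9), the regret is at most $c_L\ln s+\kappa\ln\ln(3\ell)+C$. □

### C. Lower Bounds

In this subsection $z$ denotes a background prediction, which need not equal $B^{-1}(q)$. A *pass* with $n$ live experts and parameters $x,z\in[0,1]$ consists of $n$ trials. At the $t$th of them, the $t$th live expert predicts $x$, the other live experts predict $z$, and all remaining experts predict 0.

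*Lemma 3.9:* Let $q\in(0,1)$, let $m$ be a positive integer with $nq\ge2m$, and put $\Gamma=\bar L(q,z)-\bar L(q,B^{-1}(q))$. For every algorithm there are outcomes for the pass, and $m$ live experts, such that the regret during the pass relative to each of these experts is at least

$$L_1(z)-L_1(x)-n\Gamma-2D/m.$$

*Proof:* Draw the outcomes independently with bias $q$. Let $Y$ be the loss of the algorithm minus the loss of the constant prediction $z$. Then $\mathrm E[Y]\ge-n\Gamma$.

Put $g=L_1(z)-L_1(x)$. The regret relative to the $t$th live expert equals $Y+g$ if $y_t=1$, and is at least $Y+g-D$ in any case. By Chebyshev's inequality, the probability of fewer than $m$ ones is at most $4/(nq)\le2/m$. The $m$th largest regret therefore has expectation at least $g-n\Gamma-2D/m$. □

We may keep any of these $m$ experts alive and apply the lemma again, to the algorithm in its current state. The bounds for successive passes add up for every expert that survives them all.

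*Lemma 3.10:* For every $n\ge1$,

$$V_L(X_{n,p,1},2n)\ge\kappa\ln\ln(3n)-C.$$

If $p\le a$, the only nonzero prediction vectors needed are the coordinate vectors.

*Proof:* For a large constant $C_3\ge2$, define

$$n_0=1,\qquad n_j=\big\lceil(C_3j^2n_{j-1})^{1/(1-\gamma)}\big\rceil,\qquad\zeta_j=(j^2n_j)^{-1/\bar p}.$$

Then $n_j\ge2n_{j-1}$. By (2.1),

$$n_jB(\zeta_j)\ge c\,n_j^{1-\gamma}j^{-2}\ge2n_{j-1}.$$

So Lemma 3.9 applies with $n_j$ live experts, $q=B(\zeta_j)$, and $m=n_{j-1}$.

If $p\le a$, take $x=1$ and $z=0$. Then $\Gamma\le q(L_1(0)-L_1(\zeta_j))\le C\zeta_j^a$, so $n_j\Gamma\le Cj^{-2}$.

If $p>a$, take $x=(1-j^{-2})^{1/p}$ and $z=\zeta_j$. The pass is allowed because $x^p+n_jz^p=1$. Now $\Gamma=0$ and $L_1(x)\le Cj^{-2}$.

In both cases the pass yields at least

$$L_1(0)-C\big(j^{-2}+\zeta_j^b+1/n_{j-1}\big).$$

Since $n_j\ge2^j$, the error terms have a bounded sum. Let $k$ be the largest index with $n_k\le n$. The passes $j=k,\dots,1$ take at most $2n$ trials and force regret at least $kL_1(0)-C$.

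Finally, the recursion gives

$$(1-\gamma)^j\ln n_j\le\sum_{i\ge1}(1-\gamma)^{i-1}\ln(2C_3i^2)\le C.$$

As $n<n_{k+1}$, we get $\ln(3n)\le C(1-\gamma)^{-k}$. This is $kL_1(0)\ge\kappa\ln\ln(3n)-C$. □

We also need a quantitative form of the known lower bound for the unrestricted game.

*Lemma 3.11:* If $\ell\ge(\ln s)^4$, then $V_L(s,\lfloor\ell/2\rfloor)\ge c_L\ln s-C$.

*Proof:* Let $z_0$ maximize $R$. For large $m$, take two experts with constant predictions $x_1,x_2=z_0\pm m^{-1/3}$. Since $R$ is differentiable at $z_0$, we have $R\ge c_L-Cm^{-1/3}$ between them. Choose $i\in\{1,2\}$ uniformly, and draw $m$ independent outcomes with bias $B(x_i)$.

Let $\hat q_t$ be the probability of $y_t=1$ given the earlier outcomes. The expected loss is minimized by predicting $B^{-1}(\hat q_t)$, which lies between $x_1$ and $x_2$. By (2.2), the expected regret of any algorithm is at least

$$(c_L-Cm^{-1/3})\sum_{t=1}^m\mathrm E\big[d(B(x_i)\|\hat q_t)\big].$$

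The sum is the mutual information between $i$ and the outcomes. The two biases differ by at least $cm^{-1/3}$, so by Hoeffding's inequality $i$ can be recovered with error probability at most $\exp(-cm^{1/3})$. By Fano's inequality, the sum is at least $\ln2-Cm^{-1/3}$. Hence $V_L(2,m)\ge c_L\ln2-Cm^{-1/3}$.

By [5, Theorem 3.22], $V_L(2^k,km)\ge kV_L(2,m)$ for every loss function and all positive integers $k$ and $m$. We may assume that $s$ is large. Take $k=\lfloor\log_2s\rfloor$ and $m=\lfloor\ell/(2k)\rfloor\ge ck^3$ to obtain the claim. □

*Proof of the lower bound in Theorem 3.3:* For $\ell<4$, Lemma 3.11 applied to any $s$ of the experts suffices. Otherwise let $n=\lfloor\min\{N/s,\ell/4\}\rfloor$, and use the adversary of Lemma 3.10 with every expert replaced by $s$ identical copies. Its prediction vectors lie in $X_{N,p,s}$. After at most $\ell/2$ trials, the regret relative to each of some $s$ experts is at least

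$$\kappa\ln\ln(3n)-C\ge\kappa\ln\ln(3\min\{N/s,\ell\})-C.$$

From then on all other experts predict 0, which leaves these $s$ experts unrestricted. Lemma 3.11 adds $c_L\ln s-C$. □

*Proof of the lower bounds in Theorem 3.1:* A pass is allowed if $x+z\phi(n)\le1$. In the passes below we take $q=B(z)$, so that $\Gamma=0$, and $m=\lfloor nq/2\rfloor$.

Consider Part 1). A single trial with prediction vector $(1,0,\dots,0)$ forces regret at least $\min_{\hat y}\max\{L_0(\hat y),L_1(\hat y)\}>0$. The coordinate vectors belong to $X_N$, so we can combine this with Lemma 3.10 for $p=a$ to get

$$V_L(X_N)\ge c\big(1+\ln\ln(3N)\big).\tag{3.11}$$

Put $g_0=L_1(1/4)-L_1(1/2)$ and $m_0=\lceil4D/g_0\rceil$. For $0\le u\le\ln N$, consider the pass with

$$n=\lfloor e^u\rfloor,\qquad x=\frac12,\qquad z=\frac1{4+4\phi(n)}.$$

By (2.1), there is a constant $C_4$ such that $nq/4\ge m_0e^{u-C_4f(u)}$. If $u\ge C_4f(u)$, then $m\ge nq/4\ge m_0$. The pass then yields at least $g_0/2$ and leaves at least $e^{u-C_4f(u)}$ experts alive.

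Consequently, any $k$ disjoint subintervals of $[0,\ln N]$ of the form $(u-C_4f(u),u]$ give regret at least $kg_0/2$. We take them from right to left and discard surplus experts between passes.

To find many such intervals, split $[0,\ln N]$ into the pieces on which $2^j\le f<2^{j+1}$. These are intervals, and there are at most $C(1+\ln\ln(3N))$ of them. A piece of length $l$ contributes at most $l/2^j$ to $I_N$, and it contains at least $l/(C_42^{j+1})-2$ disjoint intervals of the required form. Therefore

$$V_L(X_N)\ge cI_N-C\big(1+\ln\ln(3N)\big).$$

Together with (3.11), this gives $I_N\le CV_L(X_N)$.

For Part 2), fix $\eta\in(0,1)$, and for large $n$ use $x=1-\eta$ and $z=\eta/\phi(n)$. By (3.7), $\phi(n)=n^{o(1)}$. Hence, as $n\to\infty$, we have $m\to\infty$ and

$$\ln(n/m)=(a-b+o(1))f(\ln n).$$

By (3.7) again, $f(\ln m)=(1-o(1))f(\ln n)$, so $I_n-I_m\le a-b+o(1)$. The pass yields at least $L_1(0)-L_1(1-\eta)-o(1)$. Start from $n=N$ and repeat until $n$ falls below an arbitrarily large constant. Since $I_N\to\infty$, this gives

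$$\liminf_{N\to\infty}\frac{V_L(X_N)}{I_N}\ge\frac{L_1(0)-L_1(1-\eta)}{a-b}.$$

Letting $\eta\to0$ completes the proof. □

*Example 3.12:* The theorems do not extend to the logarithmic loss, which is unbounded. For any norm, $X_N$ contains a vector with $N$ distinct components in $(0,1)$. Use this vector at every trial, choose $i$ uniformly, and draw the outcomes with bias $x_i$. The expected regret is at least the mutual information between $i$ and the outcomes, which tends to $\ln N$. Thus $V_L(X_N)=\ln N$, exactly as in the unrestricted game. □

## IV. Continuous-Valued Outcomes

*Theorem 4.1:* For the square loss, Theorems 3.1 and 3.3 remain true when the outcomes range over $[0,1]$.

*Proof:* The lower bounds are unaffected. For the upper bounds we use convexity in the outcome, as in [5, Lemma 4.1]. We have $L(y,x)=\bar L(y,x)-y(1-y)$. Adding a constant to every component of $\boldsymbol\Lambda$ adds the same constant to $U(\boldsymbol\Lambda)$. Therefore

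$$L(y,\hat y_t)-\Delta(y)=\bar L(y,\hat y_t)-U\big(\boldsymbol\Lambda+\bar L(y,\boldsymbol x_t)\big)+U(\boldsymbol\Lambda).$$

Since $U$ is concave and $\bar L$ is affine in $y$, this is a convex function of $y$. It is nonpositive at 0 and 1, and hence on $[0,1]$. The telescoping in Lemma 3.6 goes through unchanged. The rounding used for Theorem 3.3 changes each loss by at most $2/\ell$ per trial. □

## V. Further Work

Our algorithm is tuned to the norm. We do not know whether a single algorithm can attain the bounds for all symmetric norms at once, or for all radii of one $p$-norm with the same additive accuracy.

Theorem 3.1 shows that a symmetric norm affects the order of the regret only through $\phi$. For norms that are monotone but not symmetric, the pattern of experts that can raise an alarm together should also matter, and we have no formula for that case. The leading constant remains open for symmetric norms with irregularly growing $\phi$.

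## Appendix

*Proof of Lemma 2.3:* Let $z'=B^{-1}(r)$, and let $\tilde x$ be the point closest to $x$ in the closed interval between $z$ and $z'$. Since $\bar L(r,\cdot)$ is unimodal with minimum at $z'$, we have $\rho(r,x)\le\rho(r,\tilde x)$. The function $d(r\|B(\cdot))$ is monotone between $z$ and $z'$. Integrating (2.2) therefore bounds $\rho(r,\tilde x)$ by $d(r\|q)$ times the supremum of $R$ between $z$ and $\tilde x$.

This supremum is at most $c_L$. If $x\le\sigma$ or $z'\le\sigma$, then $\tilde x\le\max\{z,\sigma\}$, and the supremum is at most $C\max\{z,\sigma\}^b\le C(1+\lambda)^{-2}$. This proves Part 1).

If $r>B(\sigma)$ and $\lambda$ is large, then $r\ge\lambda^{-C}$ by (2.1). Moreover, $\rho(r,x)\le rL_1(0)+L_0(z)$, and $L_0(z)$ is exponentially small in $\lambda$, so it is at most $r/\lambda$. This proves Part 2).

In the situation of Part 2),

$$d(r\|q)\ge r\ln(r/q)-r\ge r(\lambda-C\ln\lambda).$$

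By Parts 1) and 2), we may therefore take $\chi(\lambda)=(L_1(0)+1/\lambda)/(\lambda-C\ln\lambda)$ for large $\lambda$, and $\chi(\lambda)=c_L$ otherwise. This proves Part 3).

For Part 4), write $G(x)=L_1(0)-L_1(x)$ and define

$$\Psi(r)=(1-r)L_0(z)-r\big(G(z)-G(\delta z)\big).$$

This is decreasing and affine in $r$. It bounds $\rho(r,x)$ for $x\le\delta z$, and $\Psi(0)\le Cz^a$. The prediction $z$ maximizes $qG(x)-(1-q)L_0(x)$. Comparing it with $\xi z$, for a small constant $\xi$, and using (2.1) gives

$$qG(z)-(1-q)L_0(z)\ge(c\xi^b-C\xi^a)z^a\ge c'z^a$$

with $c'>0$. Hence $\Psi(q)\le-c'z^a+C\delta^bz^a\le-c'z^a/2$ for a small constant $\delta$. Finally,

$$\Psi((1-4\varepsilon)q)=(1-4\varepsilon)\Psi(q)+4\varepsilon\Psi(0)\le-c'z^a/4$$

for a small constant $\varepsilon$. □

## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," in *Proc. 22nd Conf. Learning Theory*, 2009.

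[2] S. Barman, A. Gopalan, and A. Saha, "Online learning for structured loss spaces," in *Proc. 32nd AAAI Conf. Artificial Intelligence*, 2018.

[3] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. Assoc. Comput. Mach.*, vol. 44, pp. 427–485, 1997.

[4] T. van Erven, M. D. Reid, and R. C. Williamson, "Mixability is Bayes risk curvature relative to log loss," *J. Mach. Learn. Res.*, vol. 13, pp. 1639–1663, 2012.

[5] D. Haussler, J. Kivinen, and M. K. Warmuth, "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1906–1925, 1998.

[6] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. 44th IEEE Symp. Foundations of Computer Science*, 2003.

[7] J. Kwon and V. Perchet, "Gains and losses are fundamentally different in regret minimization: The sparse case," *J. Mach. Learn. Res.*, vol. 17, 2016.

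[8] Z. Mhammedi and R. C. Williamson, "Constant regret, generalized mixability, and mirror descent," in *Advances in Neural Information Processing Systems*, 2018, pp. 7419–7428.

[9] A. Rakhlin and K. Sridharan, "Online non-parametric regression," in *Proc. 27th Conf. Learning Theory*, 2014.

[10] M. D. Reid, R. M. Frongillo, R. C. Williamson, and N. Mehta, "Generalized mixability via entropic duality," in *Proc. 28th Conf. Learning Theory*, 2015.

[11] L. G. Valiant, "Parallelism in comparison problems," *SIAM J. Comput.*, vol. 4, pp. 348–355, 1975.

[12] V. Vovk, "Aggregating strategies," in *Proc. 3rd Annu. Workshop on Computational Learning Theory*, 1990, pp. 371–383.

[13] V. Vovk and F. Zhdanov, "Prediction with expert advice for the Brier game," *J. Mach. Learn. Res.*, vol. 10, pp. 2445–2471, 2009.
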